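# On the TTL Approximation for an LRU Cache under Dependent Requests with a Concentrated Working Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TTL approximation replaces an LRU cache of size $C$ by a cache with a fixed timer. Jiang, Nain and Towsley proved it asymptotically exact for independent stationary request streams, under conditions on cache size and popularity. We keep their equicontinuity condition on the inter-request distributions and replace independence by a weak law of large numbers for the number of distinct contents in a time window. The two caches then give the same outcome on all but a vanishing fraction of requests, for every popularity distribution. Under a popularity condition implied by theirs, this holds uniformly over individual contents.

We also obtain rates when each stream depends on fewer than $m$ others and the inter-request distributions have Hölder smoothness $\alpha\in(0,2]$ in logarithmic time. The aggregate error is $O((m/C)^{\alpha/(2+2\alpha)})$. With the popularity condition, and a tail condition if $\alpha>1$, every individual error is $O((m/C)^{\alpha/2})$. Both exponents are optimal.

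## 1 Introduction

The least recently used (LRU) policy is simple to implement, but its hit probabilities are hard to compute because all contents compete for the same space. The usual remedy is to analyze a time-to-live (TTL) cache, which keeps each content for a fixed time after its latest request. The timer is chosen so that the mean occupancy equals the LRU capacity $C$.

Fagin [5] justified this approximation for i.i.d. requests. Che et al. [3] rediscovered it, Fricker et al. [6] explained its accuracy for Poisson requests, and Garetto et al. [8] applied it to renewal traffic. The work closest to ours is that of Jiang, Nain and Towsley [12]. For mutually independent stationary ergodic streams, with conditions on cache size and popularity, they proved that the error vanishes uniformly over contents. Under two Lipschitz conditions they obtained the rates $(\log C/C)^{1/4}$ and $(\log C/C)^{1/2}$. They asked for tighter rates and for a relaxation of independence.

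Independence between cached objects also underlies the limit theorems for shot noise traffic [13, 14] and for language model conversations [7]. In the shot noise model, Olmos et al. [14] expanded the aggregate error in powers of $1/C$. For dependent requests, miss probability asymptotics are known under modulation by a common environment with heavy-tailed popularity [10, 11, 16]. Osogami [15] studied a fluid limit for general requests, which does not yield the TTL approximation (see [12]). Bari et al. [2] use the approximation for correlated clients and validate it by simulation.

Our goal is a convergence theorem that needs no model of the dependence. The obstacle is that hit probabilities are evaluated at request instants. Under dependence, a request may signal an unusual state of all the other streams, so the concentration argument of [12] is not available there. We show that concentration at an arbitrary time suffices.

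There are three contributions. First, for equicontinuous inter-request distributions, a law of large numbers for the working set can replace independence in the main theorem of [12]. For the aggregate error, the conditions on cache size and popularity can also be dropped. Second, with the same equicontinuity, we give a necessary and sufficient condition for uniform request-by-request agreement, provided one suitable stream is independent of the rest. Third, we find the optimal error exponents for locally dependent streams with Hölder inter-request distributions.

Section 2 describes the model, and Section 3 collects the assumptions and results. Section 4 proves asymptotic exactness. Sections 5 and 6 give upper and lower bounds on the error, and Section 7 concludes.

## 2 Model and Background

### 2.1 Content Request Process

We use the Palm framework of [12], without independence or ergodicity. There are $n$ contents of unit size, and the capacity $C$ is an integer with $1\le C<n$. All quantities may depend on $n$, which we omit from the notation. Unless stated otherwise, limits are as $n\to\infty$.

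Requests form jointly stationary simple point processes $N_1,\dots,N_n$ on $\mathbb R$, with intensities $\lambda_i\in(0,\infty)$. Almost surely each process is nonempty and no two share a point.

Let $\mathbb P_i^0$ be the Palm probability of $N_i$. For a request, let $X$ be the time since the previous request for the same content. We assume that $G_i(t)=\mathbb P_i^0[X\le t]$ is continuous. Its mean is $1/\lambda_i$. Write $\bar G_i=1-G_i$ and $G_i^*(t)=G_i(t/\lambda_i)$.

We use two standard facts [1, Chapter 1]. The first is the Palm inversion formula. Attach to each point $r$ of $N_i$ a subset $I_r$ of the gap of $N_i$ that ends at $r$, by a measurable rule that commutes with time shifts. The rule may involve all the streams. Then

$$\mathbb P\Big[0\in\bigcup_r I_r\Big]=\lambda_i\,\mathbb E_i^0|I_0|, \tag{1}$$

where $|I_0|$ is Lebesgue measure. The second fact is that a family of streams independent of $N_i$ keeps its stationary law under $\mathbb P_i^0$ and remains independent of $N_i$.

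By (1), the age $A_i$ of the latest request for $i$ before time $0$ has cdf $F_i(t)=\lambda_i\int_0^t\bar G_i(s)\,ds$ under $\mathbb P$.

### 2.2 Content Popularity and Working Set

Let $\Lambda=\sum_i\lambda_i$. Content $i$ has popularity $p_i=\lambda_i/\Lambda$, and $\mathbb P^0=\sum_ip_i\mathbb P_i^0$ describes a typical request. Put $\mu(t)=\mathbb P^0[X>t]$.

The working set size $Y(t)=\#\{i:A_i\le t\}$ counts the contents requested in $[-t,0)$. Its mean satisfies the classical relation [4, 12]

$$K(t):=\mathbb EY(t)=\sum_iF_i(t)=\Lambda\int_0^t\mu(s)\,ds.$$

Thus $K$ is concave, has limit $K(\infty)=n$, and is strictly increasing while below $n$. Since $K(r)\le\Lambda r$, we have $\mu(r)/r\le K'(r)/K(r)$. Hence

$$\int_s^t\mu(r)\frac{dr}{r}\le\log\frac{K(t)}{K(s)},\qquad 0<s<t. \tag{2}$$

### 2.3 TTL Approximation

The LRU cache holds the $C$ contents of smallest age. A request at time $r$ is a *hit* if fewer than $C$ other contents are requested in $(r-X,r)$, and a *miss* otherwise. Without qualification, these words refer to LRU.

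The characteristic time $T$ solves $K(T)=C$, and a request is a TTL hit if $X\le T$. The hit probabilities are

$$H_i^{\rm LRU}=\mathbb P_i^0[\text{hit}],\qquad H_i^{\rm TTL}=G_i(T).$$

Their averages with weights $p_i$ are $H^{\rm LRU}$ and $H^{\rm TTL}$. We also consider the probabilities that the two caches disagree on a request:

$$D_i=\mathbb P_i^0[X>T,\text{ hit}]+\mathbb P_i^0[X\le T,\text{ miss}],\qquad D=\sum_ip_iD_i.$$

These dominate the errors, since $|H_i^{\rm LRU}-H_i^{\rm TTL}|\le D_i$ and $|H^{\rm LRU}-H^{\rm TTL}|\le D$.

## 3 Overview of Main Results

### 3.1 Assumptions

The constants $\alpha,B,\phi,x_0$ below do not depend on $n$. The integer $m$ may.

#### 3.1.1 Dependence

**(W)** The working set obeys a law of large numbers:
$$\delta:=\frac1C\sup_{t:\,K(t)\le2C}\mathbb E|Y(t)-K(t)|\to0.$$

**(E)** For every $x>0$,
$$\pi(x):=\mathbb P[Y(e^{-x}T)>C]+\mathbb P[Y(e^xT)<C]\to0.$$

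**(L$_m$)** There is a graph on the contents, with all degrees less than $m$, such that each $N_i$ is independent of the family $(N_j)_{j\notin V_i}$. Here $V_i$ consists of $i$ and its neighbors.

Neither (W) nor (E) involves a Palm probability. Mutual independence is (L$_1$). If $\operatorname{var}Y(t)\le mK(t)$ for all $t$, then $\delta\le\sqrt{2m/C}$. In particular, pairwise independence and $C\to\infty$ imply (W).

#### 3.1.2 Inter-request distributions

**(R)** The family of all $G_i^*$, over all $n$ and $i$, is uniformly equicontinuous.

**(H$_\alpha$)** If $0<\alpha\le1$, each function $u\mapsto G_i(e^u)$ is $\alpha$-Hölder on $\mathbb R$ with constant $B$. If $1<\alpha\le2$, it has a derivative that is $(\alpha-1)$-Hölder with constant $B$.

**(S)** $\lambda_it^2G_i'(t)\le BF_i(t)$ for all $i$ and $t>0$.

Condition (R) is (R2) of [12]. The Lipschitz conditions (R5) and (R6) of that paper imply (H$_{1/2}$) and (H$_1$), respectively (Appendix A).

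Both (H$_2$) and (S) hold if the $G_i^*$ range over finitely many gamma, Weibull or lognormal laws. Indeed, for such a law $tG'$, $t^2G'$ and $t^2G''$ are bounded, and $F(t)\ge F(1)\min\{t,1\}$.

#### 3.1.3 Popularity distribution

**(P)** There are $\phi>0$ and $x_0\in(0,1/2]$ such that $TK'(e^{x_0}T)\ge\phi C$.

This inequality concerns only the marginal laws. It is an intermediate step in [12], and it follows from the assumptions made there (Appendix B).

### 3.2 Main Results

The first result contains the main theorem of [12] as its independent case.

**Result 1** (Proposition 4.1). *Under (R) and (W), $D\to0$. If (P) also holds, then $\max_iD_i\to0$.*

The second identifies the condition behind uniform agreement.

**Result 2** (Propositions 4.1 and 4.2). *Assume (R). Then (E) implies $\max_iD_i\to0$. The converse holds if some stream is independent of the rest and has inter-request mass on both sides of $T$, in the sense of (3).*

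The remaining results concern rates.

**Result 3** (Propositions 5.1 and 5.2). *Under (L$_m$) and (H$_\alpha$),*
$$|H^{\rm LRU}-H^{\rm TTL}|\le D=O\big((m/C)^{\alpha/(2+2\alpha)}\big).$$
*If (P) also holds, together with (S) when $\alpha>1$, then*
$$\max_i|H_i^{\rm LRU}-H_i^{\rm TTL}|=O\big((m/C)^{\alpha/2}\big).$$

**Result 4** (Proposition 6.1). *For every $\alpha\in(0,2]$, both exponents in Result 3 are optimal under their respective assumptions, already for independent renewal streams.*

With $m=1$, Result 3 removes the logarithm from both rates of [12]. The example behind Result 4 shows that the resulting rate $C^{-1/2}$ under their condition (R6) cannot be improved.

## 4 Asymptotic Exactness

Define
$$\omega_i(x)=\max\Big\{G_i^*(x),\ \sup_{t>0}\,[G_i(e^xt)-G_i(t)]\Big\},\qquad\omega(x)=\max_i\omega_i(x).$$
Under (R), $\omega(x)\to0$ as $x\to0$, uniformly in $n$ (Appendix A). The following proposition is proved in Section 4.1.

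**Proposition 4.1.** *For every system of Section 2 and every $x\in(0,1]$:*

*(a)* $D\le4\omega(x)+x+3\delta x^{-4}$.

*(b)* $D_i\le6\omega_i(x)+2\pi(x)x^{-2}$ *for every $i$.*

*(c) If (P) holds and $x\le x_0$, then $\pi(x)\le2\delta/(\phi x)$.*

*Consequently, (R) and (W) imply $D\to0$; (R) and (E) imply $\max_iD_i\to0$; and (W) and (P) imply (E).*

Part (b) also gives convergence for a single content when equicontinuity is assumed only for that content. The converse below is proved in Section 4.2.

**Proposition 4.2.** *Suppose that for each $n$ some stream $N_i$, with $i=i(n)$, is independent of the family of all other streams. Suppose also that*
$$\liminf_{n\to\infty}|G_i(e^uT)-G_i(T)|>0\quad\text{for every }u\ne0. \tag{3}$$
*Then $D_i\to0$ implies (E).*

A Poisson stream satisfies (3) if $\lambda_iT$ stays away from $0$ and $\infty$. The converse concerns $D_i$ because hit probabilities can coincide without the caches agreeing. For independent Poisson streams of equal rate, both equal $C/n$ for every $C$.

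**Remark 4.3.** At any time, one of the two caches contains the other, so they differ in exactly $|Y(T)-C|$ contents. Thus (W) says that the stored sets agree up to $o(C)$ contents on average, for capacities up to $2C$. Under (R), Proposition 4.1(a) turns this agreement of stored sets into agreement on requests.

In the next two examples, every pair of streams may be dependent.

**Example 4.4** (sessions). Sessions start at the points of a Poisson process and carry i.i.d. marks. A mark lists at most $m$ different contents and distinct delays at which they are requested. Its law is otherwise arbitrary. Each $N_i$ is Poisson, so (R) holds.

Let $\nu_{ij}$ be the mean number of sessions that request both $i$ and $j$ in $[-t,0)$, and put $\nu_i=\nu_{ii}$. The indicators of $A_i\le t$ and $A_j\le t$ have covariance
$$e^{-\nu_i-\nu_j}(e^{\nu_{ij}}-1)\le\nu_{ij}e^{-\nu_i}.$$
Since $\sum_j\nu_{ij}\le m\nu_i$ and $\nu e^{-\nu}\le1-e^{-\nu}$, we get $\operatorname{var}Y(t)\le mK(t)$. Hence $m=o(C)$ implies
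$$H^{\rm LRU}-\sum_ip_i(1-e^{-\lambda_iT})\to0$$
for every popularity distribution.

**Example 4.5** (common environment). Let $J$ be a fixed stationary ergodic process with finitely many states, of probabilities $q_k\ge q>0$. Given $J$, the streams are independent Poisson processes with rates $\lambda_{i,J(s)}$ at time $s$. Assume $C\to\infty$ and $\Lambda=o(C)$. Since $\lambda_{i,k}\le\lambda_i/q$, each $G_i^*$ is $1/q$-Lipschitz, which gives (R).

Let $\varepsilon_t$ be the largest relative deviation, over states $k$, of the time spent in $k$ during $[-t,0)$ from $q_kt$. The ergodic theorem gives $\mathbb E\varepsilon_t\to0$ as $t\to\infty$. With $K_0(t)=\sum_i(1-e^{-\lambda_it})$, concavity yields
$$\big|\mathbb E[Y(t)\mid J]-K_0(t)\big|\le\varepsilon_tK_0(t).$$
When $\mathbb E\varepsilon_t\le1/2$, it follows that $K_0(t)\le2K(t)$ and
$$\mathbb E|Y(t)-K(t)|\le\sqrt{K(t)}+4K(t)\,\mathbb E\varepsilon_t.$$
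For $t$ in a bounded interval, the left side is at most $2\Lambda t=o(C)$. So (W) holds and $D\to0$, with no assumption on the popularity tail.

**Example 4.6** (uniform convergence needs a popularity condition). Take independent Poisson streams: $C-1$ of rate $L$, one of rate $1$ and one of rate $2$. Fix $C$ and let $L\to\infty$. The LRU hit probability of the rate-$1$ content tends to $1/3$. Meanwhile $T$ tends to the root of $e^{-T}+e^{-2T}=1$, so the TTL hit probability tends to $(3-\sqrt5)/2$. If $L$ grows fast enough with $C$, then (R) and (W) hold but this error does not vanish.

### 4.1 Proof of Proposition 4.1

The key lemma bounds Palm probabilities by time-stationary ones, with no independence. The idea is that a late hit, or an early miss, forces an atypical working set over a whole interval of time. We repeatedly use $1-e^{-x}\ge x/2$ for $0\le x\le1$.

**Lemma 4.7.** *For $t>0$, $x\in(0,1]$ and every $i$,*
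$$\Lambda\,\mathbb E^0[(X-t)^+;\text{ hit}]\le\mathbb E(C-Y(t))^+, \tag{4}$$
$$\mathbb P_i^0[X>e^xt,\text{ hit}]\le\omega_i(x)+2x^{-2}\,\mathbb P[Y(t)<C], \tag{5}$$
$$\mathbb P_i^0[X\le e^{-x}t,\text{ miss}]\le\omega_i(x)+2x^{-2}\,\mathbb P[Y(t)>C]. \tag{6}$$

*Proof.* Let $R_i$ be the event that at time $0$ content $i$ is in the LRU cache and has age greater than $t$. Then $\sum_i\mathbf 1_{R_i}=(C-Y(t))^+$.

For a request for $i$ at time $r$, put $I_r=(r-X+t,r)$ if it is a hit with $X>t$, and $I_r=\emptyset$ otherwise. If $0\in I_r$, then $R_i$ occurs. By (1),
$$\lambda_i\mathbb E_i^0[(X-t)^+;\text{ hit}]\le\mathbb P[R_i]\le\mathbb P[Y(t)<C].$$
Summing the first inequality over $i$ gives (4).

If $X>e^xt$ and $\lambda_iX>x$, then $\lambda_i(X-t)\ge x^2/2$. Also $\mathbb P_i^0[\lambda_iX\le x]\le\omega_i(x)$. Markov's inequality now gives (5).

For (6), put $I_r=(r-xX/2,r)$ if the request is a miss with $X\le e^{-x}t$, and $I_r=\emptyset$ otherwise. Suppose $0\in I_r$. Then $0<r<xt/2$, so
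$$[r-X,r]\subset\big[-e^{-x}t,\ (1-e^{-x})t\big).$$
The interval on the left contains requests for $i$ and for at least $C$ other contents. The interval on the right is deterministic and has length $t$. Stationarity and (1) give
$$\frac x2\,\lambda_i\,\mathbb E_i^0[X;\ X\le e^{-x}t,\text{ miss}]\le\mathbb P[Y(t)>C].$$
Splitting again at $\lambda_iX=x$ proves (6). ∎

*Proof of Proposition 4.1.* When $K(t)\le2C$, the positive and negative parts of $Y(t)-K(t)$ each have mean at most $\delta C/2$.

(a) Apply (4) with $t=T$. Since $\Lambda T\ge C$,
$$\mathbb P^0[X>T,\text{ hit}]\le\omega(x)+\mathbb P^0[X>e^xT,\text{ hit}]\le\omega(x)+\frac{\delta}{2x}. \tag{7}$$

Let $s<T$ solve $K(s)=e^{-x^2}C$. We claim that
$$\mu(s)-\mu(T)\le\omega(x)+x.$$
This is clear if $T\le e^xs$. Otherwise (2) gives $x\mu(e^xs)\le x^2$, and so $\mu(s)\le\omega(x)+x$.

Since $C-K(s)\ge x^2C/2$, we have $\mathbb P[Y(s)>C]\le\delta x^{-2}$. Split $\{X\le T\}$ at $e^{-x}s$ and at $s$, and average (6) with $t=s$ over the contents. This yields
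$$\mathbb P^0[X\le T,\text{ miss}]\le\big(\omega(x)+2\delta x^{-4}\big)+\omega(x)+\big(\omega(x)+x\big).$$
Adding (7) proves (a).

(b) The event $e^{-2x}T<X\le e^{2x}T$ has $\mathbb P_i^0$-probability at most $4\omega_i(x)$. Outside it, use (5) with $t=e^xT$ and (6) with $t=e^{-x}T$.

(c) By (P) and concavity, $K'\ge\phi C/T$ on $[0,e^{x_0}T]$, and $K(e^{x_0}T)\le e^{x_0}C$. Hence
$$|K(e^uT)-C|\ge\tfrac12\phi C|u|\quad\text{and}\quad K(e^uT)\le2C,\qquad|u|\le x_0. \tag{8}$$
By Markov's inequality, each term of $\pi(x)$ is at most $\delta/(\phi x)$.

The first two consequences follow by letting $n\to\infty$ and then $x\to0$. The third follows from (c), since $\pi$ is nonincreasing. ∎

### 4.2 Proof of Proposition 4.2

Let $\tilde Y(t)$ count the contents other than $i$ requested in $[-t,0)$. Under $\mathbb P$ we have $Y-1\le\tilde Y\le Y$. Under $\mathbb P_i^0$, the process $\tilde Y$ has the same law as under $\mathbb P$ and is independent of $X$.

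The caches disagree if $\tilde Y(e^{-x}T)\ge C$ and $e^{-x}T<X\le T$. They also disagree if $\tilde Y(e^xT)<C$ and $T<X\le e^xT$. Therefore
$$D_i\ge\pi(x)\min\{G_i(T)-G_i(e^{-x}T),\ G_i(e^xT)-G_i(T)\},$$
and (3) gives $\pi(x)\to0$. ∎

## 5 Rate of Convergence

Local dependence gives bounds that are uniform in the catalog size. The first requires nothing of the popularity distribution.

**Proposition 5.1.** *Under (L$_m$) and (H$_\alpha$), there is $c=c(\alpha,B)$ such that*
$$D\le c\,(m/C)^{\alpha/(2+2\alpha)}.$$

**Proposition 5.2.** *Assume (L$_m$), (H$_\alpha$) and (P). If $\alpha>1$, assume also (S). Then there is $c=c(\alpha,B,\phi,x_0)$ such that*
$$\max_i|H_i^{\rm LRU}-H_i^{\rm TTL}|\le c\,(m/C)^{\alpha/2}.$$

Both statements are trivial for $m>C$, so we assume $m\le C$. The constant $c$ may change from line to line.

We measure eviction times on the scale of $K$, as Olmos et al. [14] do. In their model the rescaled time has a gamma law. Here it has no explicit law, so we estimate its first two moments.

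Let $\tau_k$ be the $k$-th smallest of $A_1,\dots,A_n$, with $\tau_k=\infty$ for $k>n$. Put
$$\tau^-=\tau_{C-m+1},\qquad\tau^+=\tau_{C+m},\qquad z(t)=\frac{K(t)}C-1.$$

**Lemma 5.3.** *Under (L$_m$),*
$$\mathbb EG_i(\tau^-)\le H_i^{\rm LRU}\le\mathbb EG_i(\tau^+), \tag{9}$$
$$D\le\mathbb E|\mu(\tau^-)-\mu(T)|+\mathbb E|\mu(\tau^+)-\mu(T)|, \tag{10}$$
$$|\mathbb Ez(\tau^\pm)|\le2m/C,\qquad\mathbb E\,z(\tau^\pm)^2\le64m/C. \tag{11}$$

*Proof.* Let $\sigma_k^i$ be the $k$-th smallest age among the contents outside $V_i$, or $\infty$ if there are fewer than $k$ of them. Under $\mathbb P$,
$$\tau_k\le\sigma_k^i\le\tau_{k+m}.$$
Under $\mathbb P_i^0$, the variables $\sigma^i_k$ keep their law and are independent of $X$. Since $i$ has at most $m-1$ neighbors,
$$\{X\le\sigma^i_{C-m+1}\}\subset\{\text{hit}\}\subset\{X\le\sigma_C^i\}.$$
This proves (9). It also gives
$$D_i\le\mathbb E(G_i(\tau^+)-G_i(T))^++\mathbb E(G_i(T)-G_i(\tau^-))^+.$$
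For fixed $t$, the differences $G_i(t)-G_i(T)$ have a common sign. Averaging over $i$ therefore gives (10).

*The mean.* The ages are almost surely distinct, so $k=\sum_i\mathbb P[A_i\le\tau_k]$ for $1\le k\le n$. The event $A_i\le\tau_k$ implies $A_i\le\sigma_k^i$. For $k\ge m$, it is implied by $A_i\le\sigma^i_{k-m+1}$. Since $A_i$ is independent of these thresholds, summing over $i$ gives
$$k\le\mathbb EK(\tau_{k+m})\quad(1\le k\le n),\qquad\mathbb EK(\tau_{k-m+1})\le k\quad(m\le k\le n).$$
Take $k=C$ in both, $k=C-2m+1$ in the first, and $k=C+2m-1$ in the second. If such a $k$ is out of range, use $0\le K\le n$ instead. We obtain
$$C-2m\le\mathbb EK(\tau^-)\le C\le\mathbb EK(\tau^+)\le C+2m.$$

*The second moment.* We use Janson's coloring argument [9]. Color the graph properly with $m$ colors. Streams of one color are mutually independent. Hölder's inequality across the colors gives
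$$\mathbb Ee^{\theta Y(t)/m}\le\exp\{(e^\theta-1)K(t)/m\},\qquad\theta\in\mathbb R.$$
The Poisson Chernoff bounds follow: for $y>0$,
$$\mathbb P[Y(t)\le K(t)-y]\le e^{-y^2/(2mK(t))},\qquad\mathbb P[Y(t)\ge K(t)+y]\le e^{-y^2/(2m(K(t)+y))}.$$
For $k\le n$, apply them at the times where $K$ equals $k+y$ and $k-y$, respectively. This gives
$$\mathbb P[K(\tau_k)>k+y]\le e^{-y^2/(2m(k+y))}\le e^{-y^2/(4mk)}+e^{-y/(4m)},$$
$$\mathbb P[K(\tau_k)<k-y]\le e^{-y^2/(2mk)}.$$
If $k+y\ge n$ or $k-y\le0$, the corresponding event is empty. Integrating against $2y\,dy$ yields
$$\mathbb E(K(\tau_k)-k)^2\le6mk+32m^2\le44mC\qquad(k\le2C).$$
Hence $\|K(\tau^\pm)-C\|_2\le\sqrt{44mC}+m\le8\sqrt{mC}$. If $C+m>n$, then $K(\tau^+)=n$, and this bound is immediate. ∎

### 5.1 Proof of Proposition 5.1

Without (P), the eviction time need not concentrate. The next lemma shows that the TTL miss probability is still a Hölder function of the occupancy.

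**Lemma 5.4.** *Under (H$_\alpha$), $|\mu(t)-\mu(T)|\le c|z(t)|^{\alpha/(1+\alpha)}$ for all $t\in(0,\infty]$, where $c=c(\alpha,B)$.*

*Proof.* The function $M(u)=\mu(e^u)$ is nonnegative and nonincreasing, and it inherits the Hölder condition. Fix $a<b$ with $\varepsilon=M(a)-M(b)>0$. We claim that
$$\varepsilon^{1+1/\alpha}\le c\int_a^bM(u)\,du. \tag{12}$$

If $\alpha\le1$, put $h=(\varepsilon/2B)^{1/\alpha}$. On $[a,a+h]$ we have $M\ge M(b)+\varepsilon/2$. So this interval lies in $[a,b]$, and the integral is at least $h\varepsilon/2$.

If $\alpha>1$, then for every $h>0$,
$$0\le M(u+h)\le M(u)-|M'(u)|h+Bh^\alpha.$$
Take $h=(M(u)/B)^{1/\alpha}$, or let $h\to0$ if $M(u)=0$. This gives the Landau–Glaeser inequality
$$|M'(u)|\le2B^{1/\alpha}M(u)^{1-1/\alpha}. \tag{13}$$
Thus $|(M^{1+1/\alpha})'|\le cM$. Since $\varepsilon^{1+1/\alpha}\le M(a)^{1+1/\alpha}-M(b)^{1+1/\alpha}$, we again obtain (12).

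By (2) and (12), $|\mu(t)-\mu(T)|\le c|\log(1+z(t))|^{\alpha/(1+\alpha)}$, including the limit $t=\infty$. If $|z(t)|\le1/2$, use $|\log(1+z)|\le2|z|$. Otherwise use $|\mu(t)-\mu(T)|\le1$. ∎

*Proof of Proposition 5.1.* Insert Lemma 5.4 into (10). By Jensen's inequality and (11),
$$\mathbb E|z(\tau^\pm)|^{\alpha/(1+\alpha)}\le(64m/C)^{\alpha/(2+2\alpha)}.\qquad∎$$

### 5.2 Proof of Proposition 5.2

We show that there are numbers $b_i$ with $|b_i|\le c$ such that
$$|G_i(t)-G_i(T)-b_iz(t)|\le c|z(t)|^\alpha,\qquad0<t\le\infty, \tag{14}$$
where $b_i=0$ if $\alpha\le1$.

Write $t=e^uT$ and $z=z(t)$. By (8), $|u|\le2|z|/\phi$ and $|z|\le1$ when $|u|\le x_0$. By monotonicity, $|z|\ge\phi x_0/2$ when $|u|>x_0$. For $\alpha\le1$, these facts and (H$_\alpha$) prove (14).

Let $\alpha>1$ and $|u|\le x_0$. By (S) and concavity of $K$,
$$\Big|\frac{d^2z}{du^2}\Big|=\frac{|tK'(t)+t^2K''(t)|}{C}\le\frac{(1+B)K(t)}C\le2(1+B).$$
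Hence $z=au+O(u^2)$ with $a=TK'(T)/C\in[\phi,1]$, and so $u=z/a+O(z^2)$. By (H$_\alpha$),
$$G_i(t)-G_i(T)=TG_i'(T)\,u+O(|u|^\alpha).$$
Inequality (13), applied to $u\mapsto\bar G_i(e^u)$, gives $TG_i'(T)\le2B^{1/\alpha}$. Thus (14) holds for $|u|\le x_0$ with $b_i=TG_i'(T)/a$. For $|u|>x_0$, its left side is at most $1+|b_iz|\le c|z|^\alpha$, because $|z|\ge\phi x_0/2$.

Now take $t=\tau^\pm$ in (14) and use (11):
$$|\mathbb EG_i(\tau^\pm)-G_i(T)|\le c\,\frac mC+c\Big(\frac mC\Big)^{\alpha/2}.$$
Since $\alpha\le2$ and $m\le C$, the proposition follows from (9). ∎

## 6 Optimality of the Rates

**Proposition 6.1.** *For each $\alpha\in(0,2]$ there are positive constants $B,\phi,x_0,c,k_0$ with the following properties. Let $m,k\ge1$ be integers, $C=mk$ and $n=2C$.*

*(a) Some system satisfies (L$_m$), (H$_\alpha$), (P), and (S) if $\alpha>1$, and has*
$$H^{\rm LRU}-H^{\rm TTL}\ge c\,(m/C)^{\alpha/2}.$$
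*Its contents share one inter-request distribution, which depends only on $\alpha$.*

*(b) If $k\ge k_0$, some system satisfies (L$_m$) and (H$_\alpha$) and has*
$$H^{\rm LRU}-H^{\rm TTL}\ge c\,(m/C)^{\alpha/(2+2\alpha)}.$$

*For $m=1$, both systems consist of i.i.d. renewal streams.*

**Remark 6.2.** Fix $k$ and let $m\to\infty$ in (a). Then (R) and (P) hold and $C\to\infty$, but the error does not vanish. So (W) cannot be dropped from Result 1, and local dependence guarantees exactness only for $m=o(C)$.

For $m=\alpha=1$, the law in (a) is a shifted exponential, the popularity is uniform and $C=n/2$. All hypotheses of the $(\log C/C)^{1/2}$ bound in [12] hold, and the error has exact order $C^{-1/2}$.

### 6.1 Proof of Proposition 6.1

First let $m=1$. Take $2k$ independent stationary renewal streams with common inter-request cdf $G$ and age cdf $F$. Then $F(T)=1/2$ and $H^{\rm LRU}=\mathbb EG(\sigma)$, where $\sigma$ is the median of $2k-1$ independent ages.

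The variable $U=F(\sigma)$ is the median of $2k-1$ independent uniform variables. So $\sqrt k\,(U-1/2)$ converges in law to a normal variable with mean $0$ and variance $1/8$. Hoeffding's inequality gives
$$\mathbb P[U\le1/2-y]\le e^{-2ky^2},\qquad y>0. \tag{15}$$

*Part (a).* Define $F:[0,\infty)\to[0,1)$ and $G$ by
$$F^{-1}(y)=\int_0^y\frac{ds}{1-((2s-1)^+)^\alpha},\qquad G=((2F-1)^+)^\alpha.$$
Then $F'=1-G$. So $G$ is a continuous cdf with mean $1$ and age cdf $F$. Moreover $T=1/2$ and $G(T)=0$. Hence
$$H^{\rm LRU}-H^{\rm TTL}=\mathbb E((2U-1)^+)^\alpha\ge c\,k^{-\alpha/2},$$
by the normal limit and the positivity of this expectation for each $k$.

We check the assumptions. Condition (P) holds with $x_0=1/2$ and $\phi=\bar G(e^{1/2}/2)>0$. The function $G$ vanishes on $[0,1/2]$. For $t>1/2$, the function $v=2F-1$ satisfies
$$v'=2(1-v^\alpha),\qquad G=v^\alpha,\qquad G'=2\alpha v^{\alpha-1}(1-v^\alpha).$$
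Thus $v$ is Lipschitz, with $v(1/2)=0$. Also $1-v$ decays exponentially, since $1-v^\alpha\ge\min\{\alpha,1\}(1-v)$.

It follows that on $[0,1]$, $G$ is $\alpha$-Hölder if $\alpha\le1$, and $G'$ is $(\alpha-1)$-Hölder if $\alpha>1$. On $[1,\infty)$, both $G'$ and $G''$ decay exponentially. This gives (H$_\alpha$). For $\alpha>1$ it also gives (S), because $F\ge1/2$ wherever $G'\ne0$.

*Part (b).* Fix a $C^\infty$ cdf $\Phi$ of a distribution on $[0,1]$. Put
$$\varepsilon=k^{-\alpha/(2+2\alpha)},\qquad w=\varepsilon^{1/\alpha},$$
so that $\varepsilon w=k^{-1/2}$. For large $k$ and a parameter $\ell\ge1$, define
$$G(e^u)=(1-2\varepsilon)\Phi(u+2)+\varepsilon\Phi(u/w)+\varepsilon\Phi(u-\ell).$$
Since $\varepsilon w^{-\alpha}=1$, condition (H$_\alpha$) holds with $B$ independent of $k$ and $\ell$.

Let $X$ have cdf $G$. The number $\mathbb E\min\{X,1\}$ lies in $[e^{-2},1]$ and does not depend on $\ell$. The number $\mathbb E(X-1)^+$ is $O(\varepsilon)$ at $\ell=1$ and increases continuously to infinity with $\ell$. For large $k$, choose $\ell>1$ to make the two equal. Then $F(1)=1/2$, so $T=1$, and the common intensity lies in $[1/2,4]$.

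We have $\bar G=2\varepsilon$ on $[e^{-1},1]$ and $\bar G(e^w)=\varepsilon$. Consequently
$$F(e^{-1})\le\tfrac12-\tfrac\varepsilon2,\qquad F(e^w)\le\tfrac12+16\varepsilon w,$$
and
$$G(\sigma)-G(1)\ge\varepsilon\mathbf 1_{\{\sigma\ge e^w\}}-\mathbf 1_{\{\sigma<e^{-1}\}}.$$
Taking expectations and using (15),
$$H^{\rm LRU}-H^{\rm TTL}\ge\varepsilon\,\mathbb P\big[U>\tfrac12+16k^{-1/2}\big]-e^{-k\varepsilon^2/2}.$$
The probability has a positive limit. The last term is $o(\varepsilon)$, since $k\varepsilon^2=k^{1/(1+\alpha)}$. This proves (b) for $m=1$.

*General $m$.* In either system, replace each stream by a group of $m$ streams, namely its translates by $0,h,\dots,(m-1)h$ with $h>0$. Use capacity $mk$. As $G$ is continuous, almost surely no two requests coincide. Condition (L$_m$) holds. The marginal laws, $T$, $H^{\rm TTL}$ and the other assumptions are unchanged.

Tag a request. Let $Q$ be the number of other streams of the original system requested during the preceding gap. Almost surely none of these streams has a point at an endpoint of the gap. So for all small $h$, the gap contains requests for exactly $m-1+mQ$ other contents of the new system. This number is less than $mk$ if and only if $Q<k$.

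By dominated convergence, $H^{\rm LRU}$ tends to its value in the original system as $h\to0$. A small enough $h$ retains at least half of the error. ∎

## 7 Conclusions

For equicontinuous inter-request distributions, a law of large numbers for the working set makes the TTL approximation asymptotically exact in aggregate, whatever the form of the dependence. Condition (P) makes the convergence uniform over contents. For locally dependent streams with Hölder inter-request distributions, we obtained error bounds in terms of $m/C$ with optimal exponents.

Two questions remain. We do not know the best dependence on $\delta$ in Proposition 4.1. Our necessity result also uses one independent stream, and a characterization without that assumption would be of interest.

## A Continuity Conditions

Let $G$ be a continuous cdf on $[0,\infty)$ with mean $1$, and let $0<x\le1$. Markov's inequality gives $G(e^xt)-G(t)\le1/t$, which is at most $\sqrt x$ for $t\ge x^{-1/2}$. For smaller $t$, the two arguments differ by at most $2\sqrt x$. Since also $G(0)=0$, condition (R) implies $\sup_n\omega(x)\to0$ as $x\to0$.

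Condition (R5) of [12] says that all $G_i^*$ are $L$-Lipschitz for some $L$. For such a $G$,
$$G(e^xt)-G(t)\le\min\{2Lxt,1/t\}\le\sqrt{2Lx},\qquad0<x\le1.$$
For $x>1$ the left side is at most $\sqrt x$. Hence (H$_{1/2}$) holds.

Condition (R6) of [12] gives $G((1+x)t)-G(t)\le Bx$ for all $t$ and all small $x$. Subdividing into $j$ steps and letting $j\to\infty$ yields
$$G(e^ut)-G(t)\le\lim_{j\to\infty}Bj(e^{u/j}-1)=Bu,$$
which is (H$_1$).

## B The Popularity Condition

We adapt the argument of [12] to confirm that their assumptions imply (P) without any use of independence.

Order the contents by decreasing intensity and put $\bar P(j)=\sum_{i>j}p_i$. The assumptions of [12] provide a continuous cdf $\Psi$ on $[0,\infty)$, with mean $m_\Psi>0$, and constants $\kappa_1>1/m_\Psi$, $\kappa_2\in[0,1)$ and $\gamma>0$. With $n_1=\lceil\kappa_1C\rceil$ and $n_2=\lfloor\kappa_2C\rfloor$, they give, for large $n$,
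$$\bar G_i(t)\ge\bar\Psi(\lambda_it),\qquad n_1\le n,\qquad\bar P(n_1)>\gamma\bar P(n_2).$$
Their statement also allows $\kappa_2=1$, but their proof needs $\kappa_2<1$.

Choose $\nu$ with $\int_0^\nu\bar\Psi=1/\kappa_1$. Since $1/\kappa_1<m_\Psi$, there is $x_0\in(0,1/2]$ with $\bar\Psi(e^{x_0}\nu)>0$. The inequality
$$C=K(T)\ge n_1\int_0^{\lambda_{n_1}T}\bar\Psi(s)\,ds$$
shows that $\lambda_{n_1}T\le\nu$. Next, $F_i(T)\le\min\{1,\lambda_iT\}$ gives $C\le n_2+\Lambda T\bar P(n_2)$. Keeping only the terms $i>n_1$ in $K'$, we obtain
$$TK'(e^{x_0}T)\ge\bar\Psi(e^{x_0}\nu)\,\Lambda T\,\bar P(n_1)\ge\gamma(1-\kappa_2)\bar\Psi(e^{x_0}\nu)\,C.$$
Thus (P) holds for all large $n$.
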